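\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Adaptive Parameter and Kernel Selection by Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the selection of the regularization parameter, the kernel and the noise level by maximizing the Gaussian marginal likelihood. We prove an oracle inequality for every input distribution and every Lipschitz family of kernels with $p$ parameters. The truncated test error of the selected predictor is at most a constant times the smallest average height of a learning curve in the family, plus a remainder of order $p\log n/n$ for sub-Gaussian noise with a bounded density. No condition on eigenvalues, eigenfunctions or smoothness is needed. For clipped kernel ridge regression with constant noise variance, the marginal likelihood attains the optimal rates, without logarithmic factors, for all source exponents $0<r\le1/2$, and it saturates beyond that range. Conditioning the likelihood on half of the sample extends the optimal rates to $0<r\le1$. Neither rule uses a threshold constant or the noise level.
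\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel ridge regression (KRR) attains optimal learning rates when its regularization parameter is matched to the unknown regularity of the problem \cite{CDV}. Several data-driven choices are known to preserve these rates. Hold-out \cite{CY} fits on one part of the sample and validates on the other. The discrepancy principle \cite{CW,NM} compares residuals with the noise level. The Lepskii principle \cite{DPR,BMM} compares estimates with each other. Lin \cite{Lin} proposed a version that compares only neighboring estimates and removes a double logarithmic factor from the rate, and \cite{WCW} carried this idea over to random features. The discrepancy and Lepskii rules need a threshold that depends on the noise, and they tune one parameter of a kernel fixed in advance.

In practice the kernel has to be chosen too. The standard method in Gaussian process regression is to maximize the marginal likelihood (ML) over all parameters at once \cite[Chap.~5]{RW}. These may include the amplitude, the noise variance, length scales and the weights of a feature map. The resulting predictor is a KRR estimate trained on the whole sample.

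The theory of ML covers much less than its use. Rates are known for splines \cite{Wahba}, for the white noise model \cite{SVZ} and for fixed designs with a regular spectrum \cite{SV}. The general theorems of \cite{RS}, and the variational results of \cite{NS}, require prior mass and testing conditions that must be checked for each family. Bachoc \cite{Bachoc} showed that ML minimizes a Kullback--Leibler divergence in increasing-domain asymptotics. For a fixed prior, there are bounds on the cumulative prediction error \cite{SKF} and, under smoothness conditions, on the final error \cite{VZ}. Experiments show that ML can both overfit and underfit \cite{Ober,Lotfi}, and a conditional marginal likelihood (CML) has been proposed as a remedy \cite{FH,Lotfi}. We know of no published bound on the test error of ML or CML for general kernel families and input distributions.

This paper proves such a bound. There are two obstacles. First, the likelihood scores predictions made from fewer than $n$ observations, whereas the predictor in use is trained on all $n$. Second, the likelihood does not control the effective dimension of the selected kernel, because it cannot tell a rough component of the kernel from noise. The selected predictor may nearly interpolate the data, so the usual integral operator estimates do not apply. We show that a large likelihood forces the model covariance to agree with the noise covariance up to a matrix of low rank and a matrix of small Hilbert--Schmidt norm. This structure passes from the sample to unseen points, and it controls the predictions there.

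The resulting oracle inequality determines the learning rates of ML for KRR. It shows that CML is optimal in a range where ML is not, and it applies unchanged to learned feature maps.

\section{Kernel Ridge Regression and Parameter Selection}

Let $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_X$. Write
$$
y=f_\rho(x)+\sigma_\rho(x)\eps,\qquad \E[\eps|x]=0,\quad \E[\eps^2|x]=1,\quad \sigma_\rho(x)>0,
$$
and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. For a kernel $K$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, KRR is
$$
f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.
$$

\begin{assumption}\label{A:noise}
There are $\alpha\in[1,2]$ and $M\ge1$ such that $\E[\exp(|\eps/M|^\alpha)\,|\,x]\le2$ for all $x$.
\end{assumption}

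The case $\alpha=1$ is Bernstein noise and $\alpha=2$ is sub-Gaussian noise. We call the noise \emph{regular} if, in addition, $\eps$ has a conditional density bounded by $M$.

The next assumption is used only to state rates for KRR. Let $L_Kf=\int f(x)K(x,\cdot)\,d\rho_X$ and $\mathcal N(\lambda)=\Tr((L_K+\lambda I)^{-1}L_K)$.

\begin{assumption}\label{A:source}
$K$ is a Mercer kernel on a compact metric space, $\sigma_\rho\equiv\sigma$ is constant, and $|f_\rho|\le B$. For some $r>0$, $s\in(0,1]$, $C_0\ge1$ and $h_\rho\in L^2_{\rho_X}$,
$$
f_\rho=L_K^rh_\rho,\qquad \mathcal N(\lambda)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0.
$$
\end{assumption}

Over such problems the squared error cannot decay faster than $n^{-2r/(2r+s)}$. For $\frac12\le r\le1$ see \cite{CDV}. For any $r>0$, put $\lambda=n^{-1/(2r+s)}$ and apply Assouad's lemma to $N=\lfloor\lambda^{-s}\rfloor$ equally likely points, with $K(x,x')=\lambda N1_{x=x'}$, Gaussian noise and values $f_\rho(x)=\pm c\lambda^r$. The main theorem of \cite{Lin} asserts this rate, and the corresponding rate in $\|\cdot\|_K$, for $\frac12\le r\le1$ and known Bernstein constants of the noise.

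We now describe likelihood-based selection. A \emph{model} $\theta$ consists of a mean function $\mu_\theta$, a positive semidefinite kernel $K_\theta$ and a variance function $\sigma_\theta^2>0$, all measurable. To the outputs at a list of inputs $z=(z_i)$ it assigns the Gaussian law with mean $(\mu_\theta(z_i))_i$ and covariance
$$
\Sigma_\theta(z)=(K_\theta(z_i,z_j))_{i,j}+\operatorname{diag}(\sigma^2_\theta(z_i)).
$$
No model is assumed to be true. Let $f_{\theta,k}(x)$ and $v_{\theta,k}(x)$ be the conditional mean and variance, under the model, of a new output at $x$ given the first $k$ observations. If $\mu_\theta=0$, $K_\theta=aK$ and $\sigma_\theta$ is constant, then
\begin{equation}\label{link}
f_{\theta,n}=f_{D,\lambda}\quad\text{with}\quad\lambda=\sigma_\theta^2/(na).
\end{equation}

Fix $0\le n_0<n$, put $m=n-n_0$, and define
$$
\mathcal L(\theta)=\sum_{k=n_0}^{n-1}\Big\{\frac{(y_{k+1}-f_{\theta,k}(x_{k+1}))^2}{v_{\theta,k}(x_{k+1})}+\log v_{\theta,k}(x_{k+1})\Big\}.
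$$
Up to an additive constant, this is $-2$ times the log-likelihood of the last $m$ outputs given the first $n_0$, written in prequential form \cite{Dawid}. For $n_0=0$ it equals $(y-\mu_\theta)^T\Sigma_\theta^{-1}(y-\mu_\theta)+\log\det\Sigma_\theta$, evaluated on the sample.

\begin{assumption}\label{A:family}
For some $\Gamma\ge n$ and $p\ge1$, the models are indexed by a compact set $\Theta\subset[-\Gamma,\Gamma]^p$. The functions $|f_\rho|$, $|\mu_\theta|$, $\sigma_\rho^2$ and $\sigma_\theta^{-2}$ are bounded by $\Gamma$. For all $x,x'$, the values $\mu_\theta(x)$, $K_\theta(x,x')$ and $\sigma_\theta^2(x)$ are $\Gamma$-Lipschitz in $\theta$ for the maximum norm.
\end{assumption}

Only $\log\Gamma$ enters the bounds, so $\Gamma$ may be a large power of $n$. Put $\Lambda=1$ if the noise is regular and $\Lambda=\log\Gamma$ otherwise.

\section{Adaptive Parameter Selection by Marginal Likelihood}

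We measure the test error of a model trained on the whole sample by
\begin{equation}\label{error}
\mathcal E(\theta)=\int e_\theta\,d\rho_X,\qquad
e_\theta=\min\Big\{1,\ \frac{(f_{\theta,n}-f_\rho)^2}{\sigma_\rho^2}+\Big(\frac{v_{\theta,n}}{\sigma_\rho^2}-1\Big)^2\Big\}.
\end{equation}
It controls both the prediction and the reported predictive variance. Let $\pi_B$ denote clipping to $[-B,B]$. If $|f_\rho|\le B$ and $\sigma_\rho\le\sigma$, then
\begin{equation}\label{clip}
\|\pi_Bf_{\theta,n}-f_\rho\|_\rho^2\le\max\{4B^2,\sigma^2\}\,\mathcal E(\theta).
\end{equation}
We compare $\mathcal L(\theta)$ with the score of the true mean and variance:
$$
Z(\theta)=\mathcal L(\theta)-\sum_{i=n_0+1}^n\{\eps_i^2+\log\sigma_\rho^2(x_i)\}.
$$
Our central estimate says that any model with a good likelihood predicts well, however it was found. We write $u_+=\max\{u,0\}$.

\begin{proposition}\label{P:main}
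Let Assumptions \ref{A:noise} and \ref{A:family} hold, and let $\hat\theta\in\Theta$ be any measurable function of $D$. For $\delta\in(0,1)$, with confidence $1-\delta$,
$$
\mathcal E(\hat\theta)\le\frac Cm\Big\{Z(\hat\theta)_++\Lambda\Big(p\log\Gamma+\log\frac2\delta\Big)^{2/\alpha}\Big\},
$$
where $C$ depends only on $M$ and $\alpha$.
\end{proposition}

This leads to the following rules.

\begin{definition}[ML and CML]\label{D:rule}
Let $\hat\theta$ be a measurable minimizer of $\mathcal L$ over $\Theta$. The rule is called ML if $n_0=0$ and CML if $n_0=\lfloor n/2\rfloor$. In both cases the output is $f_{\hat\theta,n}$, which is trained on all $n$ observations.
\end{definition}

The \emph{learning curve} of a fixed model is the sequence
$$
\mathcal R_k(\theta)=2\,\E\int \mathrm{KL}\big(N(f_\rho(x),\sigma_\rho^2(x))\,\big\|\,N(f_{\theta,k}(x),v_{\theta,k}(x))\big)\,d\rho_X .
$$
Thus $\mathcal R_k(\theta)$ is twice the expected excess Gaussian log-loss after $k$ observations. The following theorem is our main result.

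\begin{theorem}\label{T:oracle}
Let Assumptions \ref{A:noise} and \ref{A:family} hold, let $0\le n_0<n$, and let $\hat\theta$ satisfy $\mathcal L(\hat\theta)\le\min_\Theta\mathcal L+\Delta$ for a constant $\Delta\ge0$. Then
$$
\E\,\mathcal E(\hat\theta)\le C\Big\{\inf_{\theta\in\Theta}\frac1{n-n_0}\sum_{k=n_0}^{n-1}\mathcal R_k(\theta)+\frac{\Lambda(p\log\Gamma)^{2/\alpha}+\Delta}{n-n_0}\Big\},
$$
where $C$ depends only on $M$ and $\alpha$.
\end{theorem}

The constant does not depend on the input distribution, the kernels or the regression function. For exact minimization, regular sub-Gaussian noise and $\Gamma$ polynomial in $n$, the remainder of ML and CML is of order $p\log n/n$. ML competes with the average of the whole learning curve, and CML with the average of its second half. This difference is visible in the rates for KRR.

\begin{theorem}\label{T:KRR}
Let Assumptions \ref{A:noise} and \ref{A:source} hold. Consider the models in \eqref{link} with $a,\sigma_\theta^2\in[n^{-\log n},n^{\log n}]$, and let $\hat\lambda$ be the selected regularization parameter. Then
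$$
\E\|\pi_Bf_{D,\hat\lambda}-f_\rho\|_\rho^2\le C_1n^{-\frac{2r}{2r+s}}
$$
holds for ML if $0<r\le\frac12$, and for CML if $0<r\le1$. The constant $C_1$ is independent of $n$.
\end{theorem}

The selection uses none of $r,s,\sigma,M,B$, and the bound needs no embedding condition or lower bound on $2r+s$. In comparison with \cite{Lin}, CML needs no threshold and also covers $r<\frac12$. On the other hand, Theorem \ref{T:KRR} clips the output, assumes a constant noise variance and does not treat the norm $\|\cdot\|_K$.

The restriction $r\le\frac12$ for ML is necessary. This was known for splines and white noise \cite{Wahba,SVZ}. The next theorem shows it for every kernel with a polynomial spectrum and every smooth nonzero target.

\begin{theorem}\label{T:sat}
In the setting of Theorem \ref{T:KRR}, let $r>\frac12$, $s<1$, $\|f_\rho\|_\rho>0$ and $\sup|f_\rho|<B$. Suppose that the eigenvalues of $L_K$ satisfy $\ell_j\asymp j^{-1/s}$. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, ML satisfies with confidence $1-\delta$
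$$
cn^{-\frac1{1+s}}\le\hat\lambda\le c^{-1}n^{-\frac1{1+s}},\qquad
\|\pi_Bf_{D,\hat\lambda}-f_\rho\|_\rho^2\ge cn^{-\frac1{1+s}}.
$$
\end{theorem}

On all these problems the bound of Theorem \ref{T:oracle} for ML is attained up to a constant, and CML is better than ML by a power of $n$.

Theorem \ref{T:oracle} also covers the choice of the kernel. Let $k_\nu$ be the Mat\'ern kernel of smoothness $\nu\ge\frac12$, and fix $A\ge2\nu+2$. Let $\phi_w:\mathcal X\to\mathbb R^d$, $w\in[-n^A,n^A]^p$, be feature maps such that $\|\phi_w(x)-\phi_{w'}(x)\|_2\le n^A\|w-w'\|_\infty$. Consider the models with zero mean, constant variance and
$$
K_\theta(x,x')=a\,k_\nu(\phi_w(x)-\phi_w(x')),\qquad a,\sigma_\theta^2\in[n^{-A},n^A].
$$

\begin{corollary}\label{C:features}
Let the noise be regular with $\alpha=2$ and $\sigma_\rho\equiv\sigma$. Suppose that $|f_\rho|\le B$ and $f_\rho=g\circ\phi_{w^*}$, where $\phi_{w^*}(\mathcal X)\subset[0,1]^{d_0}\times\{0\}$, $d_0\ge1$, and $g$ is $\beta$-H\"older on $\mathbb R^{d_0}$ with $0<\beta<\nu+d_0/2$. Then ML and CML satisfy
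$$
\E\|\pi_Bf_{\hat\theta,n}-f_\rho\|_\rho^2\le C_2\Big(n^{-\frac{2\beta}{2\beta+d_0}}+\frac{p\log n}n\Big),
$$
where $C_2$ is independent of $n$, $p$, $d$ and $\rho_X$.
\end{corollary}

Here $\beta$, $d_0$ and $w^*$ are unknown. Affine feature maps give multi-index models, and neural networks give deep kernels. Maximizing the likelihood over such families may be hard. Theorem \ref{T:oracle} charges only $\Delta/(n-n_0)$ for an optimization gap $\Delta$.

Finally, we record two limits of ML.

\begin{proposition}\label{P:limits}
There is an absolute constant $c>0$ with the following properties.

(i) For $p\le n$, there is a family with $p$ parameters and a problem with Gaussian noise such that one model has $\mathcal R_k=0$ for all $k$, but ML has $\E\,\mathcal E(\hat\theta)\ge cp/n$.

(ii) For all large $n$, there is a problem with $f_\rho=0$, $K\le1$ and Gaussian noise of variance $\sigma_\rho^2(x)\in\{\frac12,1\}$ on which the ML rule of Theorem \ref{T:KRR} has $\E\|\pi_1f_{D,\hat\lambda}\|_\rho^2\ge c$.
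\end{proposition}

By (i), the remainder $p\log n/n$ is optimal up to the logarithm. By (ii), the constant variance in Theorem \ref{T:KRR} cannot be dropped for ML. A varying noise level has to be included in the family, as Theorem \ref{T:oracle} allows.

\section{Proofs}

Until the end of the proof of Theorem \ref{T:oracle}, $C$ and $c$ denote positive constants that depend only on $M$ and $\alpha$. Throughout, $t\ge1$ and $\tau=t^{2/\alpha}\ge t$. We use three known inequalities.

\begin{lemma}\label{L:tools}
Let $\eps$ be a vector with independent centered coordinates of variance one, each satisfying the bound in Assumption \ref{A:noise}.

(a) \cite{Sambale} For a symmetric matrix $Q$, with confidence $1-2e^{-t}$,
$$
|\eps^TQ\eps-\Tr Q|\le C(\sqrt t\,\|Q\|_{HS}+\tau\|Q\|).
$$

(b) \cite{RV} If the coordinates have densities bounded by $M$, the orthogonal projection of $\eps$ on a $k$-dimensional subspace has a density bounded by $C^k$.

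(c) Let $w_1,\dots,w_k$ be drawn independently from a law on $[0,1]$ with mean $\bar w$, or without replacement from a finite population in $[0,1]$ with mean $\bar w$. Then $\E\exp(k\bar w/2-\sum_iw_i)\le1$.
\end{lemma}

Part (c) follows from $e^{-w}\le1-w/2$ on $[0,1]$ and \cite[Theorem 4]{Hoeffding}. Part (a) gives in particular $(b^T\eps)^2\le C\tau\|b\|^2$ for a fixed vector $b$, and $\eps^TQ\eps\le2\Tr Q+C\tau$ for $0\preceq Q\preceq I$.

The first step describes what a good likelihood implies on the sample. Put $\varphi(u)=\log u+1/u-1\ge0$.

\begin{lemma}\label{L:fixed}
Let $y=f+\eps\in\mathbb R^m$, with $f$ deterministic and $\eps$ as in Lemma \ref{L:tools}. Let $G\succeq\Gamma^{-2}I$ be deterministic with eigenvalues $s_j$, and let $y_j,f_j,\eps_j$ be coordinates in an orthonormal eigenbasis. For a suitable constant $s_*\le1/100$, put
$$
Z=y^TG^{-1}y+\log\det G-\|\eps\|^2,\qquad
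T=\sum_{s_j\ge s_*}\Big(\frac{f_j^2}{s_j}+\varphi(s_j)\Big)+\sum_{s_j<s_*}\Big(\frac{y_j^2}{s_j}+1\Big).
$$
With confidence $1-Ce^{-t}$,
\begin{gather}
T\le2Z+C\Lambda\tau,\label{fixed1}\\
f^T(G+I)^{-1}f\le C(T+\tau),\qquad y^TG^{-1}y\le C(T+m+\tau).\label{fixed2}
\end{gather}
\end{lemma}

\begin{proof}
Write $Z=Z_1+Z_2$ and $T=T_1+T_2$, where the first terms collect the indices with $s_j\ge s_*$. Then
$$
Z_1=T_1+2\sum_{s_j\ge s_*}\frac{f_j\eps_j}{s_j}+\sum_{s_j\ge s_*}\Big(\frac1{s_j}-1\Big)(\eps_j^2-1).
$$
For $u\ge s_*$ we have $1/u\le C$ and $(1/u-1)^2\le C\varphi(u)$. Lemma \ref{L:tools}(a) therefore gives
$$
Z_1\ge T_1-C(\sqrt{\tau T_1}+\tau)\ge T_1/2-C\tau.
$$

Let $s_1\le\dots\le s_k$ be the eigenvalues below $s_*$, and put $Y=\sum_{j\le k}y_j^2/s_j$. Lemma \ref{L:tools}(a) gives $\sum_{j\le k}\eps_j^2\le2k+C\tau$, so
\begin{equation}\label{Z2}
Z_2\ge Y-\sum_{j\le k}\log(1/s_j)-2k-C\tau.
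\end{equation}
Suppose first that the noise is regular. By Lemma \ref{L:tools}(b), $\E e^{-Y/8}\le\prod_{j\le k}(C's_j)^{1/2}$, where $C'\ge1$ does not depend on $s_*$. Markov's inequality yields
$$
Y/2\ge2\sum_{j\le k}\log\frac1{C's_j}-4t.
$$
If $s_*\le e^{-3}(C')^{-2}$, then \eqref{Z2} gives $Z_2\ge T_2/2-C\tau$.

For general noise, apply Lemma \ref{L:tools}(a) to the linear and quadratic parts of $\sum_{i\le j}(f_i+\eps_i)^2$, with $t+2\log j$ in place of $t$. Simultaneously for all $j\le k$,
$$
\sum_{i\le j}y_i^2\ge\frac{3j}4-C(t+2\log j)^{2/\alpha}\ge\frac{j-j_0}2,\qquad j_0=\lceil C''\tau\rceil.
$$
Summation by parts gives $Y\ge\frac12\sum_{j_0<j\le k}1/s_j$. In \eqref{Z2}, use $1/(4s_j)-\log(1/s_j)\ge3$ for $j>j_0$, and $\log(1/s_j)\le2\log\Gamma$ for $j\le j_0$. This gives $Z_2\ge T_2/2-C\tau\log\Gamma$ and completes the proof of \eqref{fixed1}.

For \eqref{fixed2}, use $f_j^2\le2y_j^2+2\eps_j^2$ when $s_j<s_*$. For the other indices use $y_j^2\le2f_j^2+2\eps_j^2$ and $\|\eps\|^2\le2m+C\tau$.
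\end{proof}

For a matrix $Q$ with singular values $s_j(Q)$, define
$$
\psi(Q)=\sum_j\min\{1,s_j(Q)^2\}.
$$
The definition of $T$ gives the deterministic bound
\begin{equation}\label{psiT}
\psi(G-I)+\sum_{s_j>2}\log s_j\le CT.
\end{equation}
The next lemma transfers the bound on $\psi$ to unseen points.

\begin{lemma}\label{L:half}
Let $Q$ be a fixed $2m\times2m$ matrix, $m\ge2$, and let $S$ be a uniformly random set of $m$ indices. With confidence $1-2e^{-t}$,
$$
\psi(Q)\le144(\psi(Q_{SS})+2t).
$$
\end{lemma}

\begin{proof}
Let $\tilde Q$ be obtained by truncating the singular values of $Q$ at one. Then $\tilde Q=QP$ with $\|P\|\le1$. The squared norms of the rows of $\tilde Q$ lie in $[0,1]$ and sum to $\psi(Q)$. For any set $S_1$ of rows,
$$
\psi(Q_{S_1\cdot})\ge\psi(\tilde Q_{S_1\cdot})=\|\tilde Q_{S_1\cdot}\|_{HS}^2.
$$
Take $S_1$ uniformly at random of size $\lfloor m/2\rfloor\ge m/3$. By Lemma \ref{L:tools}(c), $\psi(Q_{S_1\cdot})\ge\psi(Q)/12-t$ with confidence $1-e^{-t}$. Repeat the argument for the columns of $Q_{S_1\cdot}$, with an independent set $S_2$ of the same size. This gives $\psi(Q_{S_1S_2})\ge\psi(Q)/144-2t$.

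Complete $S_1\cup S_2$ at random to a set $S$ of size $m$. By symmetry $S$ is uniform. Since $Q_{S_1S_2}$ is a submatrix of $Q_{SS}$, we have $\psi(Q_{S_1S_2})\le\psi(Q_{SS})$.
\end{proof}

Call a Gaussian law $N(\mu',\Sigma')$ \emph{$\eta$-close} to $N(\mu,\Sigma)$ if
$$
(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma,\qquad\|\Sigma^{-1/2}(\mu'-\mu)\|\le\eta.
$$

\begin{lemma}\label{L:stable}
Let the two laws be $\eta$-close with $\eta\le\frac12$, and condition both on the coordinates in $S$ being equal to $y$. Let $\bar y,\bar y'$ be the conditional means of the full vector. Put $q=(y-\mu_S)^T\Sigma_{SS}^{-1}(y-\mu_S)$ and define $q'$ likewise. Then
$$
|q'-q|+\|\Sigma^{-1/2}(\bar y'-\bar y)\|^2\le C\eta(q+1).
$$
The conditional covariances $V,V'$ satisfy $(1-\eta)V\preceq V'\preceq(1+\eta)V$.
\end{lemma}

\begin{proof}
We may take $\mu=0$. Among the vectors $u$ with $u_S=y$, the vector $\bar y$ minimizes $\|\Sigma^{-1/2}u\|$, with value $\sqrt q$. Likewise, $\bar y'$ minimizes $\|(\Sigma')^{-1/2}(u-\mu')\|$, with value $\sqrt{q'}$. Comparing the two objectives gives
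$$
|\sqrt{q'}-\sqrt q|\le C\eta(\sqrt q+1),\qquad\|\Sigma^{-1/2}\bar y'\|\le\sqrt q+C\eta(\sqrt q+1).
$$
By Pythagoras' theorem, $\|\Sigma^{-1/2}(\bar y'-\bar y)\|^2=\|\Sigma^{-1/2}\bar y'\|^2-q$. The last claim holds because the Schur complement is monotone and homogeneous.
\end{proof}

We now bound the error at unseen points. Draw $z_1,\dots,z_{2m}$ independently from $\rho_X$. Choose a uniformly random set $S$ of $m$ indices, and use the inputs $z_S$ with their outputs as the training sample. The remaining inputs form an independent test sample.

\begin{lemma}\label{L:core}
Let $n_0=0$, let $m$ exceed a suitable constant, and fix a model $\theta_0$ with $\sigma_{\theta_0}^2\ge\Gamma^{-2}\sigma_\rho^2$. With confidence $1-Ce^{-t}$, every model $\theta$ whose law on $z$ is $1/m$-close to that of $\theta_0$ satisfies
$$
\sum_{i\notin S}e_\theta(z_i)\le C(Z(\theta)_++\Lambda\tau).
$$
\end{lemma}

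\begin{proof}
Subtract $\mu_{\theta_0}$ from the outputs and divide them by $\sigma_\rho$. This does not change $Z$, $e_\theta$ or closeness. The model $\theta_0$ becomes $N(0,\Sigma)$ on $\mathbb R^{2m}$, the regression function becomes a vector $f\in\mathbb R^{2m}$, and $y=f_S+\eps$. Conditionally on $z$ and $S$, apply Lemma \ref{L:fixed} with $G=\Sigma_{SS}$. Lemma \ref{L:half} and \eqref{psiT} give
\begin{equation}\label{Psi}
\Psi:=\psi(\Sigma-I)\le C(T+t).
\end{equation}
Let $P$ be the spectral projection of $\Sigma$ for $(2,\infty)$, and let $k$ be its rank. Write
$$
\Sigma=I+H+F,\qquad H=(\Sigma-I)P.
$$
Then $0\preceq H\preceq\Sigma$, $\|F\|\le1$ and $k+\|F\|_{HS}^2=\Psi$.

\emph{Step 1: the predictions extend $f_S$ to a vector of small norm.} Put $b=G^{-1}y$ and $u=b+\eps$, and extend vectors on $S$ by zero. The vector
$$
g=\Sigma b-\eps=(\Sigma+I)b-u
$$
equals $f$ on $S$ and equals the prediction of $\theta_0$ outside $S$. Since $f_S=(G+I)b-u$, expanding both quadratic forms gives
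\begin{equation}\label{identity}
g^T(\Sigma+I)^{-1}g=f_S^T(G+I)^{-1}f_S+u^TRu,
\end{equation}
where $R=((\Sigma+I)^{-1})_{SS}-(G+I)^{-1}$. Block inversion shows that
\begin{equation}\label{block}
R=(G+I)^{-1}\Sigma_{SS^c}\,((\Sigma+I)^{-1})_{S^cS^c}\,\Sigma_{S^cS}(G+I)^{-1}\succeq0.
\end{equation}
Also $R\preceq I-(G+I)^{-1}$, so $R\preceq I$ and $R\preceq G$.

We claim that $\Tr R\le\Psi$. Let $R^\circ$ be the matrix $R$ formed from $I+F$ in place of $\Sigma$. By \eqref{block}, $\Tr R^\circ\le\|F\|_{HS}^2$. Adding $H$ decreases the first term in the definition of $R^\circ$. It changes the second by a matrix of rank at most $k$ and norm at most one. Hence $\Tr R\le\|F\|_{HS}^2+k=\Psi$.

Let $P_-$ be the spectral projection of $G$ for $(0,s_*)$, and $P_+=I-P_-$. Then
$$
u=G^{-1}P_-y+G^{-1}P_+f_S+(I+G^{-1}P_+)\eps.
$$
Use $R\preceq G$ for the first term, $R\preceq I$ for the second, and Lemma \ref{L:tools}(a) for the third. This gives $u^TRu\le C(T+\Psi+\tau)$. By \eqref{fixed2} and \eqref{Psi}, the quantity in \eqref{identity} is at most $C(T+\tau)$.

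Now let $g'$ equal $f$ on $S$ and the prediction of $\theta$ outside $S$. By Lemma \ref{L:stable} and \eqref{fixed2}, $\|\Sigma^{-1/2}(g'-g)\|^2\le C(T+m+\tau)/m$. Therefore
\begin{equation}\label{smallnorm}
(g')^T(\Sigma+I)^{-1}g'\le C(T+\tau).
\end{equation}

\emph{Step 2: such a vector is close to $f$ outside $S$.} We use a PAC-Bayes argument with a prior that depends on all $2m$ inputs, as in \cite{Catoni}; see \cite{Seeger} for PAC-Bayes bounds with Gaussian process priors. Write $H=UU^T$, where $U$ has $k$ columns and rows $U_i^T$. Define $\zeta_0\in\mathbb R^k$ by $U\zeta_0=Pg'$. By \eqref{smallnorm},
\begin{equation}\label{split}
\|\zeta_0\|^2+\|g'-U\zeta_0\|^2\le3(g')^T(\Sigma+I)^{-1}g'\le C(T+\tau).
\end{equation}
For $\zeta\in\mathbb R^k$ put $w_i(\zeta)=\min\{1,(U_i^T\zeta-f_i)^2\}$. These functions do not depend on $S$. Integrate Lemma \ref{L:tools}(c) over $\zeta\sim N(0,I_k)$, then apply Markov's inequality and the Donsker--Varadhan formula. With confidence $1-e^{-t}$, every probability measure $\Pi$ on $\mathbb R^k$ satisfies
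\begin{equation}\label{PAC}
\frac14\sum_{i=1}^{2m}\int w_i\,d\Pi\le\sum_{i\in S}\int w_i\,d\Pi+\mathrm{KL}(\Pi\|N(0,I_k))+t.
\end{equation}
Take $\Pi=N(\zeta_0,W)$ with $W=(I+\sum_{i\in S}U_iU_i^T)^{-1}$, and put $d_i=U_i^TWU_i$. Since $g'=f$ on $S$ and $\sum_{i\in S}d_i\le k$, the first term on the right is at most $\|g'-U\zeta_0\|^2+k$. The matrix $H_{SS}\preceq G$ has rank at most $k$, so
$$
2\,\mathrm{KL}(\Pi\|N(0,I_k))\le\|\zeta_0\|^2+\log\det(I+H_{SS})\le\|\zeta_0\|^2+k\log3+\sum_{s_j>2}\log s_j.
$$
Thus the right side of \eqref{PAC} is at most $C(T+\tau)$.

Under $\Pi$, the event $|U_i^T\zeta-f_i|\ge|U_i^T\zeta_0-f_i|+\sqrt{d_i}$ has probability at least $1/7$. Hence $\int w_i\,d\Pi\ge\frac17\min\{1,(U_i^T\zeta_0-f_i)^2+d_i\}$. Together with \eqref{split}, this yields
\begin{equation}\label{means}
\sum_{i=1}^{2m}\min\{1,(g_i'-f_i)^2+d_i\}\le C(T+\tau).
\end{equation}

\emph{Step 3: the predictive variances.} For $i\notin S$, let $v_i$ be the predictive variance of $\theta_0$ and let $\mathbf e_i$ be the $i$th unit vector. With $h$ ranging over the vectors supported on $S$,
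$$
v_i=\min_h(\mathbf e_i-h)^T\Sigma(\mathbf e_i-h),\qquad
d_i=\min_h\{(\mathbf e_i-h)^TH(\mathbf e_i-h)+\|h\|^2\}.
$$
Inserting the second minimizer into the first problem gives
$$
v_i\le1+2d_i+\|F\mathbf e_i\|(1+2\sqrt{d_i}).
$$
By \eqref{Psi} and \eqref{means}, $\sum_{i\notin S}\min\{1,(v_i-1)_+^2\}\le C(T+\tau)$.

The $v_i$ are also the diagonal entries of $V=((\Sigma^{-1})_{S^cS^c})^{-1}$. By interlacing, the $j$th smallest eigenvalue of $V$ is at least that of $\Sigma$. Jensen's inequality then gives
$$
\sum_{i\notin S}(1-v_i)_+^2\le\Tr(I-V)_+^2\le\Tr(I-\Sigma)_+^2\le\Psi.
$$
The predictive variances of $\theta$ differ from the $v_i$ by factors in $[1-1/m,1+1/m]$. With \eqref{means} we obtain $\sum_{i\notin S}e_\theta(z_i)\le C(T+\tau)$.

\emph{Step 4: return to the likelihood.} The log-determinants of the two models on $S$ differ by at most $2$. Lemma \ref{L:stable}, \eqref{fixed1} and \eqref{fixed2} give $Z(\theta)\ge T/2-C\Lambda\tau-CT/m$. When $m$ exceeds a constant, this implies
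\begin{equation}\label{TZ}
T\le4Z(\theta)+C\Lambda\tau.
\end{equation}
None of the events used above depends on $\theta$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:main}]
Since $\mathcal E\le1$, we may assume that $m$ exceeds a constant and that $\log(2/\delta)\le m$. By Lemma \ref{L:tools}(a), $\sum_{i\le n_0}\eps_i^2\le Cn^2$ with confidence $1-\delta/2$. Fix the first $n_0$ observations in this event. For every model, the quantity $q$ of Lemma \ref{L:stable} formed from them is at most $C\Gamma^4$.

Let $\Theta_0\subset\Theta$ be a net of mesh $c\Gamma^{-9}$ in the maximum norm, with $\log|\Theta_0|\le Cp\log\Gamma$. By Assumption \ref{A:family}, on any list of at most $2n$ inputs each model is $3c\Gamma^{-6}$-close to its nearest net point.

Condition all models on the first $n_0$ observations. This gives new models with the same variance functions, and with the posterior means and kernels in place of $\mu_\theta$ and $K_\theta$. Their ML criterion on the last $m$ observations is $\mathcal L$, and their final predictions are $f_{\theta,n}$ and $v_{\theta,n}$. In Lemma \ref{L:stable}, $\bar y'-\bar y$ vanishes on the conditioned coordinates, so
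$$
\|\Sigma^{-1/2}(\bar y'-\bar y)\|=\|V^{-1/2}(\bar y'-\bar y)_{S^c}\|.
$$
For small $c$, each conditioned model is therefore $1/m$-close to its conditioned net point on any $2m$ inputs.

Apply Lemma \ref{L:core} to every net point, with $t=\log(C|\Theta_0|/\delta)$. This bounds $\sum_{i\notin S}e_{\hat\theta}(z_i)$ by $C(Z(\hat\theta)_++\Lambda\tau)$. The test inputs are independent of $D$. By Lemma \ref{L:tools}(c), the same sum is at least $m\mathcal E(\hat\theta)/2-t$ with confidence $1-e^{-t}$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:oracle}]
Fix $\theta$. Given the first $k$ observations and $x_{k+1}$, the term of $Z(\theta)$ belonging to $y_{k+1}$ has mean
$$
\frac{(f_{\theta,k}-f_\rho)^2}{v_{\theta,k}}+\varphi\Big(\frac{v_{\theta,k}}{\sigma_\rho^2}\Big),
$$
evaluated at $x_{k+1}$. Hence $\E Z(\theta)=\sum_{k=n_0}^{n-1}\mathcal R_k(\theta)$. Applying \eqref{fixed1} to the conditioned model and using $T\ge0$ gives $\E(-Z(\theta))_+\le C\Lambda$. Since $Z(\hat\theta)\le Z(\theta)+\Delta$,
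\begin{equation}\label{EZ}
\E Z(\hat\theta)_+\le\sum_{k=n_0}^{n-1}\mathcal R_k(\theta)+C\Lambda+\Delta.
\end{equation}
Integrating the tail bound of Proposition \ref{P:main} completes the proof.
\end{proof}

From now on, constants may depend on the problem but not on $n$. Let $L_{K,k}$ be the empirical version of $L_K$ based on $k$ inputs, acting on $\mathcal H_K$. We use a standard consequence of the operator Bernstein inequality; see \cite{RCR}. For large $n$ and $k\in\{\lfloor n/2\rfloor,n\}$, with confidence $1-1/n$,
\begin{equation}\label{conc}
\tfrac12(L_K+\lambda I)\preceq L_{K,k}+\lambda I\preceq2(L_K+\lambda I)\quad\text{for all }\lambda\ge\lambda_0:=\frac{\log^2n}n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:KRR}]
We may assume that $n$ is large. Assumption \ref{A:family} then holds with $p=2$ and $\Gamma=n^{\log n}$. The remainder in Theorem \ref{T:oracle} is $O(\log^6n/n)$, which is negligible.

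Take the model with $\sigma_\theta=\sigma$ and $a=\sigma^2/(n\lambda)$. Let $\Sigma_k$ be its covariance on the first $k$ inputs, and $\mathbf f_k=(f_\rho(x_i))_{i\le k}$. The matrix form of the likelihood gives
$$
\sum_{j<k}\mathcal R_j(\theta)=b_k+\gamma_k,\qquad b_k=\E\,\mathbf f_k^T\Sigma_k^{-1}\mathbf f_k,\quad\gamma_k=\E\Tr\varphi(\Sigma_k/\sigma^2)\ge0.
$$
Since $\varphi(u)\le\log u$ for $u\ge1$, and $\log\det$ is concave,
$$
\gamma_n\le\log\det(I+L_K/\lambda)=\int_\lambda^\infty\mathcal N(u)\frac{du}u\le\frac{C_0}s\lambda^{-s}.
$$
Moreover,
\begin{equation}\label{variational}
\sigma^2\mathbf f_k^T\Sigma_k^{-1}\mathbf f_k=\min_{g\in\mathcal H_K}\Big\{\sum_{i\le k}(f_\rho(x_i)-g(x_i))^2+n\lambda\|g\|_K^2\Big\}.
\end{equation}
It follows that
\begin{equation}\label{area}
\frac1n\sum_{j<n}\mathcal R_j(\theta)\le\frac1{\sigma^2}\inf_{g\in\mathcal H_K}\{\|f_\rho-g\|_\rho^2+\lambda\|g\|_K^2\}+\frac{C_0\lambda^{-s}}{sn}.
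\end{equation}
Choose $\lambda=n^{-1/(2r+s)}$. The model lies in $\Theta$ for large $n$. If $r\le\frac12$, the infimum equals $\lambda\|(L_K+\lambda I)^{-1/2}f_\rho\|_\rho^2\le\lambda^{2r}\|h_\rho\|_\rho^2$. As all $\mathcal R_j$ are nonnegative, Theorem \ref{T:oracle} and \eqref{clip} prove the claim for both rules.

Now let $\frac12<r\le1$ and $n_0=\lfloor n/2\rfloor$. Then $f_\rho\in\mathcal H_K$, and the minimum in \eqref{variational} equals
$$
n\lambda\|f_\rho\|_K^2-(n\lambda)^2\langle f_\rho,(kL_{K,k}+n\lambda I)^{-1}f_\rho\rangle_K.
$$
The first term does not depend on $k$, so it cancels in $b_n-b_{n_0}$. By \eqref{conc},
\begin{align*}
\sigma^2(b_n-b_{n_0})&\le\frac{(n\lambda)^2}{n_0}\E\langle f_\rho,(L_{K,n_0}+\lambda I)^{-1}f_\rho\rangle_K\\
&\le3n\lambda^2\Big(2\lambda^{2r-2}\|h_\rho\|_\rho^2+\frac{\|f_\rho\|_K^2}{n\lambda}\Big)\le Cn\lambda^{2r}.
\end{align*}
Thus $\sum_{j=n_0}^{n-1}\mathcal R_j(\theta)\le b_n-b_{n_0}+\gamma_n\le C(n\lambda^{2r}+\lambda^{-s})$. Theorem \ref{T:oracle} and \eqref{clip} finish the proof.
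\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sat}]
Work in units where $\sigma=1$. Put $\lambda_n=n^{-1/(1+s)}$ and $N=n\lambda_n=\lambda_n^{-s}$. Each bound below holds for large $n$ with confidence as close to one as we wish, with constants depending on that confidence.

By \eqref{area} with $g=f_\rho$ and $\lambda=\lambda_n$, \eqref{EZ} and Markov's inequality, $Z(\hat\theta)_+\le CN$. Let $(a_0,\sigma_0^2)$ be the net point nearest to $\hat\theta$. Its coordinates differ from those of $\hat\theta$ by factors tending to one. By \eqref{TZ}, its quantity $T$ is at most $CN$.

The covariance of this model on the sample has eigenvalues $s_j=\sigma_0^2+na_0\hat\ell_j$, where the $\hat\ell_j$ are the eigenvalues of $L_{K,n}$ in decreasing order. By \eqref{conc}, $\hat\ell_j\asymp j^{-1/s}$ for $j\le N\log n$. By \eqref{psiT}, fewer than $J=\lceil CN\rceil$ of the $s_j$ lie outside $[\frac12,2]$. Hence $s_j\in[\frac12,2]$ for $J\le j\le n-J$.

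Taking $j=J$ gives $na_0\le C/\lambda_n$. Taking $j=\lfloor N\log n\rfloor$ then gives $\frac13\le\sigma_0^2\le2$. In particular no $s_j$ is below $s_*$, so
$$
CN\ge T\ge\frac{\sum_if_\rho(x_i)^2}{2+na_0\hat\ell_1}\ge\frac{cn}{1+na_0}.
$$
This gives $na_0\ge c/\lambda_n$. Therefore $\hat\lambda\asymp\lambda_n$.

Write $f_{D,\hat\lambda}=f^\diamond+f^\eps$, where $f^\diamond$ and $f^\eps$ are KRR with parameter $\hat\lambda$ applied to the noiseless outputs and to the noise. By \eqref{conc},
$$
\|f^\diamond-f_\rho\|_\rho\le2\hat\lambda\|(L_K+\hat\lambda I)^{-1/2}f_\rho\|_K\le C\lambda_n^{\min\{r,1\}}=o(\sqrt{\lambda_n}).
$$
In an eigenbasis of the kernel matrix,
\begin{gather*}
\frac1n\sum_if^\eps(x_i)^2=\frac1n\sum_j\frac{\hat\ell_j^2\eps_j^2}{(\hat\ell_j+\hat\lambda)^2}\ge\frac cn\sum_{j\le N}\eps_j^2\ge c\lambda_n,\\
\|f^\eps\|_K^2\le\frac C{n\lambda_n}\sum_j\frac{\hat\ell_j\eps_j^2}{\hat\ell_j+\lambda_n}\le C.
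\end{gather*}
The first line uses Lemma \ref{L:tools}(a). The second uses Markov's inequality, since the sum has mean at most $\mathcal N(\lambda_n)$ by concavity. Now \eqref{conc} at $\lambda_0$ gives $\|f^\eps\|_\rho^2\ge c\lambda_n-C\lambda_0$. Hence $\|f_{D,\hat\lambda}-f_\rho\|_\rho^2\ge c\lambda_n$.

Finally, $\|f_{D,\hat\lambda}\|_K\le C$, so $f_{D,\hat\lambda}$ is uniformly bounded. Since $\sup|f_\rho|<B$, clipping reduces the pointwise error by at most a constant factor.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:features}]
For large $n$, Assumption \ref{A:family} holds with $p+2$ parameters and $\Gamma=Cn^{2A}$. Take $w=w^*$ and apply \eqref{area} to the inputs $\phi_{w^*}(x_i)$. On $\mathbb R^{d_0}$, the space of $k_\nu$ is the Sobolev space of order $\gamma=\nu+d_0/2$. For every probability measure on $[0,1]^{d_0}$, the eigenvalues of its integral operator are at most $Cj^{-2\gamma/d_0}$; see \cite{SHS}. So the capacity bound holds with $s=d_0/(2\gamma)$.

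Multiply $g$ by a smooth cutoff equal to one on the cube, and apply a smooth low-pass filter at frequency $1/h$. The result $g_h$ satisfies $|g-g_h|\le Ch^\beta$ on the cube and $\|g_h\|_K\le Ch^{\beta-\gamma}$. With $\lambda=h^{2\gamma}$, the right side of \eqref{area} is at most $C(h^{2\beta}+h^{-d_0}/n)$. Take $h=n^{-1/(2\beta+d_0)}$. Then $n^{-2\nu-1}\le\lambda\le1$, so the model lies in $\Theta$ for large $n$. Theorem \ref{T:oracle} and \eqref{clip} give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:limits}]
(i) Let $\rho_X$ be uniform on $\{1,\dots,p\}$, with $f_\rho=\mu_\theta=0$ and $\sigma_\rho=\sigma_\theta=1$. Let $K_\theta(x,x')=\theta_x1_{x=x'}$ for $\theta\in[0,n]^p$. Then $\mathcal R_k(0)=0$.

Suppose the point $j$ is observed $n_j\ge1$ times with average output $\bar y_j$. The variable $n_j\bar y_j^2$ is $\chi^2_1$. When it lies in $[2,3]$, ML selects $\hat\theta_j=\bar y_j^2-1/n_j$. The prediction at $j$ is then $\bar y_j(1-1/(n_j\bar y_j^2))$, whose square is at least $1/(2n_j)$. The event $1\le n_j\le4n/p$ has probability at least $1-e^{-1}-\frac14$. This proves (i).

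(ii) Give mass $\frac12$ and noise variance $\frac12$ to a point $0$. Spread the remaining mass evenly over $100n$ points with noise variance $1$. Let $K(x,x')=1_{x=x'\ne0}$, with kernel matrix $\mathbb K$.

Consider $\theta^*$ with $a=\sigma_\theta^2=\frac12$. Each observation at $0$ contributes $1-\log2$ to the mean of $\mathcal L(\theta^*)$. Any other point observed $j\ge1$ times contributes
$$
2(j-1)+\frac2{j+1}+\log(j+1)-j\log2\le j+(j-1).
$$
The expected number of coinciding pairs of nonzero inputs is at most $n/800$. Hence $\E\mathcal L(\theta^*)\le n(1-\frac12\log2+\frac1{800})<0.66n$.

The variables $\mathcal L(\theta^*)$, $\|y\|^2$ and $y^T\mathbb Ky$ have variances $O(n)$. Indeed, their conditional variances given the inputs have means $O(n)$, and their conditional means have bounded differences. If $a\le\sigma_\theta^2/20$, then $\Sigma_\theta\succeq\sigma_\theta^2I$ and $\Sigma_\theta^{-1}\succeq\sigma_\theta^{-2}(I-\mathbb K/20)$. Minimizing over $\sigma_\theta^2$ gives, for all such models,
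$$
\frac{\mathcal L(\theta)}n\ge1+\log\frac{\|y\|^2-y^T\mathbb Ky/20}n.
$$
The right side converges in probability to $1+\log0.725>0.67$. So ML selects $a>\sigma_\theta^2/20$ with probability tending to one. At each nonzero point observed exactly once, the prediction then has absolute value at least $|y_i|/21$. With probability tending to one, at least $n/10$ of these points have $|y_i|\ge1$. Their total mass is at least $1/2000$, which proves (ii).
\end{proof}

\end{document}
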